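# A Deterministic Õ(V² log W) Algorithm for Maximum Weight Matching on Graphs with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a graph, not necessarily bipartite, have V vertices and integer edge weights of magnitude at most W. We give a deterministic algorithm that finds a maximum weight matching, or a minimum cost perfect matching, in time $V^2(\log V)^{O(1)}\log W$. On dense graphs this is optimal up to logarithmic factors. The scaling algorithms of Gabow and Tarjan and of Duan, Pettie and Su take about $V^{2.5}\log W$ on such graphs. The algorithm runs Edmonds' search on sparse subgraphs and averages the resulting dual solutions. A deterministic data structure chooses the subgraphs so that the average is nearly feasible on every edge.

## 1. Introduction

Gabow [12] implemented Edmonds' weighted matching algorithm [11] in time $O(V^3)$. It makes $O(V)$ searches, and each takes about as long as reading a dense graph. We show that with integer weights the whole problem can be solved in nearly the time of one such search.

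**Theorem 1:** Let G be a graph with V vertices, no parallel edges, and integer edge weights of magnitude at most W, where $W\ge2$. A deterministic algorithm finds a maximum weight matching in time $V^2(\log V)^{O(1)}\log W$. The same bound holds for finding a minimum cost perfect matching, or reporting that there is none.

As usual, operations on integers of $O(\log VW)$ bits take unit time. The notation $\tilde O$ hides powers of $\log V$.

For a graph with E edges, Gabow [13] improved his bound to $O(V(E+V\log V))$. For integer weights, Gabow and Tarjan [14] achieved $\tilde O(E\sqrt V\log W)$, and Duan, Pettie and Su [10] refined this to $O(E\sqrt V\log VW)$. There is a randomized $\tilde O(WV^\omega)$ algorithm [9], where $\omega$ is the exponent of matrix multiplication. There is also a quantum $\tilde O(VE^{2/3}\log W)$ algorithm [18].

Bounds close to linear are known in two special cases. One is bipartite graphs [5,6]. The other is cardinality matching, where recent randomized algorithms take time $V^{2+o(1)}$ [16] and $(V+E)^{1+o(1)}$ [19]. Theorem 1 allows both odd cycles and weights, and uses no randomness.

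Several ideas are borrowed.

- Solving on a sparse subgraph and pricing the other edges is standard practice [8]. Giving more attention to violated constraints is the idea of Clarkson's algorithm [7].
- Discarding large blossoms and postponing a few free vertices come from [10].
- Li, Li and Zhang [16] search a sampled subgraph, and ignore blossoms larger than about V/q when q paths are sought. We use the same threshold. Theirs is the closest earlier work.
- Doubling prices along paths is the method of fractional packing [15].

The main new tool is the data structure of Theorem 2.

Section 2 gives definitions and two operations on dual solutions. Section 3 shows how sparse searches make progress on the whole graph, and Section 4 builds the matching algorithm from this. Sections 5 to 7 present the data structure. Section 8 treats numerical accuracy, and Section 9 completes the time bound.

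## 2. Preliminaries

This section states the problem in a form suited to recursion, and collects the facts we use about searches.

**Definition 1:** An *instance* is a graph on n vertices, together with a *stub* $\{v\}$ at each vertex v. Edges and stubs are *elements*, and each element e has a cost c(e). A *matching* is a set of disjoint elements. A vertex it does not cover is *free*. A matching with no free vertex is *perfect*, and OPT(c) is the least cost of one.

Maximum weight matching is the case where edge costs are negated weights and stubs cost 0. Ordinary minimum cost perfect matching is the case where stubs cost $2VW$.

Let $\delta(S)$ be the set of elements with exactly one vertex in S.

**Definition 2:** A *dual* z assigns a number $z_S$ to each set of a laminar family of odd vertex sets. The family includes all singletons. Its other sets are *proper*, and have $z_S\ge0$. Put
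$$\mathrm{sl}(e)=c(e)-\sum_{S:\,e\in\delta(S)}z_S,\qquad Y(v)=\sum_{S\ni v}z_S,\qquad \mathrm{val}(z)=\sum_S z_S .$$
The dual is *feasible* if every slack sl(e) is non-negative. An element of slack 0 is *tight*.

For a matching M and an odd set S, let $\mu_M(S)$ count the vertices of S that M does not match inside S. This number is odd. Comparing coefficients of $z_S$ gives, for any dual,
$$c(M)+\sum_{v\text{ free}}Y(v)-\mathrm{val}(z)=\sum_{e\in M}\mathrm{sl}(e)+\sum_S z_S(\mu_M(S)-1).\tag{1}$$
Call this quantity the *excess* X(M). For feasible z it is non-negative, so $\mathrm{val}(z)\le \mathrm{OPT}(c)$.

**Definition 3:** A *state* (c,z,M) consists of costs, a feasible dual, and a matching of tight elements, such that each proper set is a *blossom*. That is, its children in the family are joined in an odd cycle by tight *cycle edges*, and M covers all its vertices but one by cycle edges inside it. The remaining vertex is the *base*. A singleton is its own base.

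In a state X(M)=0. It is well known that any vertex of a blossom can be made its base by rematching cycle edges.

An *augmenting path* P is an alternating path, possibly ending in a stub, such that $M\oplus P$ is a matching that covers every vertex covered by M and one or two more. Let V(P) be the set of vertices it touches. In a state, define
$$\mathrm{cost}(P)=X(M\oplus P)=c(M\oplus P)-c(M)-\sum_{v\text{ newly covered}}Y(v).\tag{2}$$

A *search* grows Edmonds' alternating trees from all free vertices. We regard its dual adjustments as taking place in time, and use these standard properties.

- The search always maintains a state. Only maximal sets change their value, each at rate 0 or ±1. A new blossom starts at value 0.
- For every free vertex v, Y(v) increases at rate 1.
- The search stops at a given time limit, or when it finds an augmenting path P such that $M\oplus P$ gives a state. By (2), a path found at time t cost at most 2t in the initial state.
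- With m elements, the running time is $O(m+n\log n)$ [13].

This is the search of [12], with edge weights $c(\{u\})+c(\{v\})-c(uv)$, vertex weights $\mathrm{sl}(\{v\})$, and blossom weights $2z_S$. A path may also be found when the stub of an outer vertex becomes tight, or when a tree reaches a maximal set whose base is covered by a stub. These are O(n) further events.

The following two operations keep a state at the price of lowering some costs. The *loss* of an operation is the total amount by which costs are lowered.

```
procedure lower (v, γ);
while γ > 0 do
    begin
    S := the maximal set containing v;
    if S is proper then a := min(γ, z[S]) else a := γ;
    z[S] := z[S] - a;  γ := γ - a;
    if M has an element f in δ(S) then c(f) := c(f) - a;
    if S is proper and z[S] = 0 then remove S from the family;
    end;
```

**Lemma 1:** Procedure *lower* keeps a state, decreases val(z) by $\gamma$, and has loss at most $\gamma$. It decreases no slack and no path cost. Suppose that, with M fixed, each vertex v has been lowered by a total of p(v). Then every augmenting path satisfies $\mathrm{cost}(P)\ge p(V(P))$.

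**Proof:** Since S is maximal, $\delta(S)$ contains no cycle edge, and f stays tight. With (2), this gives the first two sentences.

For the last claim, let $v\in V(P)$ and consider one pass of the loop. If P touches the base of S, then $M\oplus P$ covers all of S, and does so without f. If not, P has a newly covered vertex outside S, and crosses $\delta(S)$ without using f. In both cases $P\setminus M$ has an element in $\delta(S)$, whose slack rises by a. Sum over all passes and apply (1). QED.

**Lemma 2:** Given a state and any matching M′, we can find in time $O(n^2)$ a state whose matching covers the same vertices as M′. No $z_S$ increases, val(z) decreases by at most X(M′)/2, and the loss is at most 3X(M′)/2.

**Proof:** While some maximal set S has $\mu=\mu_{M'}(S)\ge3$, remove it. This decreases val(z) by $z_S\le z_S(\mu-1)/2$. It increases the total slack of M′ by at most $z_S\mu\le 3z_S(\mu-1)/2$.

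Now every maximal set has $\mu=1$. Inside each one, replace M′ by cycle edges that omit the same vertex. Lower the cost of each remaining element of M′ until it is tight. The bounds follow from (1). QED.

## 3. Choosing Edges in a Search

This section states the problem of choosing edges as a game. It then shows that a good strategy yields either many augmentations or a large gain in the dual.

**Definition 4:** The *edge game* is played on a directed graph with N nodes and no parallel arcs, in which no node is both a tail and a head. Its parameters are a power of two k, with $1\le k\le N$, and a bound $U\le N^{O(1)}$. Round j has three moves.

(i) The player names a set $H_j$ of arcs.

(ii) The opponent gives each node x a number $\pi_j(x)\in[-U,U]$. For an arc e from x to y, write $\pi_j(e)=\pi_j(x)-\pi_j(y)$. At each node, at most k arcs of $H_j$ may have $\pi_j(e)<0$.

(iii) The player chooses a step $\alpha_j\in(0,1]$.

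An arc outside $H_j$ earns $\alpha_j\pi_j(e)$. An arc in $H_j$ earns $\alpha_j\max(\pi_j(e),0)$. The game ends as soon as $\sum\alpha_j\ge1$.

**Theorem 2:** A deterministic player can guarantee, against any opponent, that every arc earns at least $-1/k$ in total. Up to powers of $\log N$, the game has $O(N/k)$ rounds, each $H_j$ has $O(Nk)$ arcs, and the player uses $O(N^2)$ operations in all. Each step is a power of two, and is at least $N^{-O(1)}$.

The proof occupies Sections 5 to 7. Here we apply the theorem. Put $\kappa=\lceil\log_2n\rceil+4$.

**Lemma 3:** Suppose we are given a state, an integer q with $1\le q\le n$, and a power of two L. In time $\tilde O(n^2)$, a *phase* achieves one of the following.

(A) It covers $\Delta\ge q/(4\kappa)$ more vertices and uncovers none. No $z_S$ increases, val(z) decreases by at most $2\Delta L$, and the loss is at most $6\Delta L$.

(B) It applies *lower* with amounts totalling at most 6qL. It then runs a search on the whole instance for time L/8, without finding an augmenting path.

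**Proof:** Scale so that L=1. Let k and n′ be the least powers of two with $k\ge n/q$ and $n'\ge n$. Call the sets of the initial dual $z^0$ *old*, and let r(e) be the initial slack.

*Rounding.* Call an unmatched edge *relevant* if $r(e)\le2$. For such an edge, let $\ell(e)=0$ if r(e)=0. Otherwise let $\ell(e)$ be the least power of two that is at least $\max(r(e),1/(8n))$. The *rounded costs* add $\ell(e)-r(e)$ to each relevant edge. They leave matched edges and cycle edges unchanged. Write $\overline{\mathrm{cost}}$ for path costs after rounding. Since *lower* decreases no slack, throughout the phase
$$\mathrm{cost}(P)\le\overline{\mathrm{cost}}(P)\le2\,\mathrm{cost}(P)+1/8.\tag{3}$$

*The game graph.* Form the tree of old sets, with an extra root, and identify each set with the tree edge to its parent. Then $uv\in\delta(S)$ exactly when S lies on the tree path from u to v.

Remove a centroid of the tree, and continue recursively in each component. The *pivot* of uv is the first tree node removed from its path. Each vertex lies in $O(\log n)$ components of this recursion.

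A *group* is a pair consisting of a pivot and a value of $\ell$. For each group, and each vertex v in the pivot's component, create nodes $v^+$ and $v^-$. A relevant edge uv, with $u<v$, becomes the arc from $u^+$ to $v^-$ in its group. There are $N=O(n\log^2n)$ nodes.

*Playing the game.* Start with prices p(v)=0. When the player names $H_j$, run a *trial search* on a copy of the current state, with rounded costs and time limit 1. It uses only $H_j$, M, the cycle edges and the stubs.

Suppose the trial finds a path P. Record P but do not augment. For each $v\in V(P)$, apply *lower* with amount $p(v)+1/n'$, and add this amount to p(v). Then try again. Since $\mathrm{cost}(P)\le2$, Lemma 1 shows that $p(V(P))\le2$ before the update. So the amounts for P total at most 3. It also follows that no vertex lies on more than $\kappa$ recorded paths. If q paths are recorded, we abandon the game.

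Suppose instead that the trial lasts time 1 and ends with dual z′. Give removed old sets the value 0. Call a blossom formed in this trial *small* if it has at most k vertices, and *large* otherwise. For a vertex v in a group, put
$$b(v)=\ell/2-\sum_{\substack{S\text{ old, on the path}\\ \text{from }v\text{ to the pivot}}}(z'_S-z^0_S)-\sum_{S\text{ small},\ v\in S}z'_S .$$
Answer with $\pi_j(v^+)=b(v)$ and $\pi_j(v^-)=-b(v)$. These numbers are O(n) in magnitude.

Let $t_j(e)$ be the rounded slack of e under z′ with the large blossoms omitted. For a relevant edge,
$$t_j(uv)=\pi_j(uv)+2\sum_{S\text{ small},\ u,v\in S}z'_S .$$
We have $t_j\ge0$ on $H_j$. So an arc of $H_j$ with $\pi_j<0$ lies inside a small blossom, and the answer is legal. Also $\alpha_jt_j(e)$ is at least what e earns.

Every other unmatched element has $t_j\ge0$. Indeed, stubs take part in the trial, and no slack falls by more than 2 in time 1.

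*Outcome (B).* Suppose the game ends. Let $a_j(v)$ be the total value of the large blossoms with base v in round j. At most $n/k\le q$ large blossoms are maximal at once, so $\sum_va_j(v)\le q$.

Let P be any augmenting path of the whole instance. By (2), $\overline{\mathrm{cost}}(P)$ in round j is at least 1 plus the rounded excess of $M\oplus P$ under z′. For a large blossom S,
$$\mu_{M\oplus P}(S)-1-|(P\setminus M)\cap\delta(S)|$$
equals −1 if P touches the base, and 0 otherwise. Hence (1) gives
$$\overline{\mathrm{cost}}(P)+a_j(V(P))\ge1+\sum_{e\in P\setminus M}t_j(e).\tag{4}$$

Path costs only rise, so (4) also holds with the costs at the end of the game. Put $p'(v)=1/k+\sum_j\alpha_ja_j(v)$. Since $1\le\sum\alpha_j\le2$, these numbers total at most 3q. Average (4) with weights $\alpha_j$ and apply Theorem 2. This gives
$$\overline{\mathrm{cost}}(P)+p'(V(P))\ge1 .$$

Now lower each v by p′(v). By (3) and Lemma 1, every augmenting path then has $3\,\mathrm{cost}(P)\ge7/8$, so its cost exceeds 1/4. A search on the whole instance, with unrounded costs, therefore lasts time 1/8. The amounts lowered total at most 6q.

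*Outcome (A).* Suppose paths $P_1,\dots,P_q$ were recorded. Return to the initial state, in which each costs at most 2. Regard each stub as an edge to a private new vertex, and consider
$$x=\chi_M+\frac1{2\kappa}\sum_i(\chi_{M\oplus P_i}-\chi_M),$$
where $\chi$ denotes an incidence vector. This vector is non-negative and has degree at most 1 at each vertex.

We check that x puts weight at most $(|S|-1)/2$ inside any odd set S. Let $\mu=\mu_M(S)$. If $\mu=1$, no $M\oplus P_i$ has more edges inside S than M does. If $\mu\ge3$, then $P_i$ adds at most half an edge inside S for each of these $\mu$ vertices that it touches. So x exceeds $\chi_M$ inside S by at most $\mu/4\le(\mu-1)/2$.

By Edmonds' theorem [11], these inequalities make x a convex combination of matchings. Each of them covers every original vertex covered by M.

Let $\Delta(M')$ count the newly covered original vertices. Both X and $\Delta$ are affine in $\chi_{M'}$, and $X-4\Delta\le-2$ on each $M\oplus P_i$. So one of these matchings has $X-4\Delta\le-q/\kappa$.

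To find such a matching, keep only M, the recorded paths and the stubs. These are $O(n\kappa)$ elements. Give each free vertex v an extra stub of cost Y(v)+4, which stands for remaining free. By (1), a minimum cost perfect matching of this instance minimizes $X-4\Delta$. Edmonds' algorithm finds it with n searches. Since $X\ge0$, the result has $X\le4\Delta$ and $\Delta\ge q/(4\kappa)$. Apply Lemma 2.

*Time.* There are $q+\tilde O(n/k)$ trials, each taking time $\tilde O(nk)$. For *lower* we keep an array giving the maximal set of each vertex. It is updated in time O(n) when a set is removed. The total is $\tilde O(n^2)$. QED.

## 4. Weighted Matching

This section combines phases into a recursive procedure *solve*$(c,\eta)$. Its input is an instance with $|c|\le W$ and an accuracy $0<\eta\le W$. Its output is a state (c′,z,M) with M perfect, $c'\le c$, and $\sum_e(c(e)-c'(e))\le\eta$. By (1), such a state satisfies
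$$c(M)-\eta\le\mathrm{val}(z)\le\mathrm{OPT}(c).\tag{5}$$

Let $B\ge2$ be a parameter, which Section 8 sets to $O(\log^2V)$. Put
$$\beta=10^{-4}/\lceil1+\ln V\rceil,\qquad F_0=\max(36B,1/\beta).$$
Call a proper set *big* if it has more than n/B vertices.

The procedure works in *scales*. A scale starts with a power of two g and a feasible dual z that has no big set and satisfies $\mathrm{OPT}(c)-\mathrm{val}(z)\le g$. For the first scale, give each singleton the value −W, and let g be the least power of two that is at least 2nW. A scale lowers a working copy c′ of c, in four steps.

**Rebuild:** For each maximal proper set S, form an instance on S. Its edges keep their costs, and the stub at v costs Y(v). Solve it recursively with accuracy g/(16n). Adopt the resulting edge costs, dual and matched edges inside S. All vertices not covered by these edges are free.

**Advance:** While the number F of free vertices is at least $F_0$, run a phase. Use $q=\lfloor\beta F\rfloor$, and let L be the largest power of two that is at most $\beta g/F$.

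**Postpone:** For each free vertex v, lower the cost of its stub to Y(v), in both c and c′. Add the stub to M. If $g\le\eta$, this is the last scale, and it ends here.

**Discard:** Remove the big sets. Round each $z_S$ down to a multiple of the largest power of two that is at most g/(16n). Halve g, and forget c′ and M.

After the last scale, restore the original cost of every stub that was ever postponed, and remove these stubs from M. Then search and augment on the whole instance until M is perfect.

**Lemma 4:** The procedure is correct, and each scale has $O(\log^3V)$ phases.

**Proof:** Consider Rebuild. The old dual, restricted to subsets of S, is feasible for the instance on S. So by (5), val(z) decreases by at most g/16 in all. The loss is also at most g/16. No Y(v) increases, so the true stubs and the edges leaving S keep non-negative slack. Thus Rebuild gives a state.

Consider Advance. Over the phases with outcome (A), $\sum\Delta/F\le1+\ln V$. So $\sum\Delta L\le10^{-4}g$, and these phases decrease val(z) by less than g/16. Each multiplies F by at most $1-\beta/(8\kappa)$, so there are $O(\log^3V)$ of them.

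A search of duration t increases val(z) by Ft, by (1). So a phase with outcome (B) gains at least $(F/8-6q)L\ge\beta g/32$. The dual stays feasible for c, so the total gain is at most 9g/8. Hence there are at most $36/\beta$ such phases. Each lowers by at most $6\beta^2g$.

The total loss in the scale is therefore at most
$$g/16+6\cdot10^{-4}g+216\beta g\le g/8 .$$
After Postpone, M is perfect, so $\mathrm{OPT}(c)\le c(M)\le\mathrm{val}(z)+g/8$.

There are no big sets after Rebuild. They gain value only in the searches of outcome (B), whose total duration is at most $(36/\beta)\,\beta g/(8F_0)\le g/(8B)$. Fewer than B big sets are maximal at once. So removing them decreases val(z) by at most g/8. Rounding at most 2n values decreases it by at most g/8 more. Both operations keep z feasible. Thus the next scale starts correctly.

After the last scale, raising stub costs keeps z feasible, and the final searches change no cost. So the output is within total loss $g/8\le\eta$ of the original costs. QED.

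## 5. A Data Structure for Edges

This section describes the player of Theorem 2. In Sections 5 to 7, $\tilde O$ hides powers of $\log N$.

Write $d_j=\alpha_j\pi_j$. The *balance* s(e) of an arc is the sum of $d_j(e)$ over the rounds so far. Over a set of rounds, its *variation* is $\sum|d_j(e)|$ and its *negative variation* is $\sum\max(-d_j(e),0)$. Variation is defined in the same way for any pair of nodes, and obeys the triangle inequality.

The player runs one *guard* for each power of two $\sigma$, from 1/k up to the first that exceeds 4U. Each guard proposes a set of arcs and a step. The player uses the union of the sets and the least of the steps. Below, H denotes the set named in the current round.

For a guard, every arc starts out *live*. Between rounds it may become *retired* or *fixed*, and it then stays so.

**Lemma 5:** A guard can be implemented with the following properties.

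(i) A fixed arc is in H in all later rounds. An arc is retired only when $s(e)\ge\sigma$.

(ii) Over any interval of rounds in which e is live, s(e) falls by at most $\sigma/2$.

(iii) The guard proposes $\tilde O(Nk)$ arcs per round. Its proposed step is a power of two between $N^{-O(1)}$ and 1. In only $\tilde O(N/k)$ rounds is this step both less than 1 and the one used.

(iv) It takes time $\tilde O(Nk)$ per round, plus $\tilde O(N^2)$ in all.

**Proof of Theorem 2 from Lemma 5:** There are $O(\log N)$ guards, so (iii) and (iv) give the bounds on rounds, size and time.

Consider an arc e. Let T be the round after which it is first fixed by some guard, or the last round if there is none. After round T it earns nothing negative. Up to round T it earns at least its balance. If T=0 we are done.

Otherwise let $\sigma$ be least such that e is live in round T for guard $\sigma$. This exists, since balances never exceed 4U. If $\sigma=1/k$, then (ii) gives $s(e)\ge-1/k$ after round T. If not, guard $\sigma/2$ retired e earlier, when $s(e)\ge\sigma/2$. Then (ii) for guard $\sigma$ gives $s(e)\ge0$ after round T. QED.

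A guard needs small sets of arcs that represent large ones. Given a real function $\varphi$ on the nodes, call an arc from x to y *backward* if $\varphi(x)<\varphi(y)$. A *star* is a nonempty set of arcs with a common end, its center.

**Definition 5:** A set $\Gamma'\subseteq\Gamma$ is an *ε-sample* of $\Gamma$ if, for every $\varphi$, the fractions of backward arcs in $\Gamma$ and $\Gamma'$ differ by at most $\varepsilon$.

**Lemma 6:** Let $0<\varepsilon<1$ with $1/\varepsilon=\tilde O(1)$. There is an integer $D=\tilde O(1)$ with the following property. Suppose $\Gamma$ is given as a union of r stars, and $|\Gamma|>m_0\ge DN$. Then an ε-sample with between $m_0/4$ and $m_0$ arcs can be found deterministically in time $\tilde O(rN)$.

Section 7 proves this lemma. We now describe guard $\sigma$. Put
$$\lambda=\lceil\log_2N\rceil+2,\qquad J=2\lambda(2\lambda+1),$$
and let $\theta$ be the largest power of two that is at most $\sigma/(18J)$. Put
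$$\varepsilon=\frac{\theta}{256(2\lambda+1)\sigma},\qquad \Lambda=8\lceil\ln(1/\varepsilon)\rceil,\qquad m_0=\max(D,4\lambda/\varepsilon)\,Nk .$$

The guard organizes the live arcs in two independent ways. Clusters determine when an arc is examined. Batches determine which arcs represent it in H.

**Clusters.** A *cluster* is a set of nodes together with some live arcs between them. Each live arc belongs to exactly one cluster. A node may belong to several, and each occurrence is a *member*. Initially one cluster contains everything.

Before each round, while some member has between 1 and 2k live arcs in its cluster, these arcs are fixed. Every member that still has live arcs then puts 2k+1 of them in H.

The *deviation* of a member x in round j is the distance from $d_j(x)$ to the lower median of $d_j$ over its cluster. The guard proposes the largest power of two $\alpha\le1$ for which, in each cluster, at most k members deviate by more than $2\theta$.

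Each member has a *meter*, which accumulates its deviations. If the meter is at least $\theta$ after a round, the member is *inspected*. Its meter is reset to 0, and its live arcs in the cluster are *examined*, as described below.

When a member x has been inspected K times, its cluster is split by ball growing, as in [1]. Section 6 sets $K=\tilde O(1)$. Let $R_i$ be the set of members within distance i of x, using the cluster's live arcs in either direction. Take the least i with $|R_{i+1}|\le(1+1/\lambda)|R_i|$; then $i+1\le\lambda^2$.

A new cluster is formed from copies of the members in $R_{i+1}$. It receives all the old cluster's arcs that meet $R_i$. The copies inherit their meters, but their inspection counts start at 0. The members in $R_i$ leave the old cluster.

**Batches.** Each live arc has a *generation*, initially 0. *Demoting* an arc moves it to the next generation. An arc that reaches generation $2\lambda$ is fixed.

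Arcs enter a generation in stars. Generation 0 starts with at most N stars. The arcs demoted from one generation in one inspection form a star.

Each generation groups its stars as in a binary counter [3]. A new star is a *batch* of rank 0. Two batches of equal rank are replaced by one of the next rank. The new batch consists of those of their arcs that are still live and in this generation. Its arc set $\Gamma$ is frozen at this moment.

A *stay* of an arc lasts from the formation of its batch until the batch is replaced or the arc is demoted, retired or fixed. A generation receives fewer than $N^2$ stars. So an arc has at most $2\lambda+1$ stays in each generation, and at most J in all.

A batch is *light* if $|\Gamma|\le m_0$. It puts all its arcs in H. If the negative variation of an arc during its stay in a light batch reaches $\theta$, the arc is fixed.

Any other batch is *heavy*. It computes an ε-sample $\Gamma'$ by Lemma 6, and keeps all of $\Gamma'$ in H for as long as the batch exists.

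**Parts.** An arc of $\Gamma'$ is *short* while its variation since the batch was formed is at most $\Lambda\sigma$. A heavy batch keeps a partition of all N nodes into *parts*. It starts with one part. The partition is refined at formation and after every round, as follows.

Give each node mass 1 plus its degree in $\Gamma'$. In each part, grow a breadth-first ball Z along short arcs, ignoring direction. Stop when the number of short arcs between Z and the rest of the part is at most $\varepsilon/(9\lambda)$ times the smaller of the two masses. Cut Z off as a part, and continue with the rest.

Until growth stops, each layer multiplies the mass of Z by at least $1+\varepsilon/(9\lambda)$, or that of the rest by at most $1-\varepsilon/(9\lambda)$. So any two nodes of a resulting part are joined by at most $h=O(\lambda^2/\varepsilon)$ short arcs.

Charge the short arcs of each cut to the side of smaller mass. The total mass is at most $3|\Gamma'|$, and a node is charged at most $3\lambda$ times. So over the life of the batch,
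$$\text{at most }\varepsilon|\Gamma'|\text{ arcs of }\Gamma'\text{ are cut while short.}\tag{6}$$

**Examining an arc.** Let TOP[e] be the largest balance of e recorded in its current stay. It is first recorded when the stay begins.

```
procedure examine (e);
if s(e) ≥ σ then retire e
else if the batch of e is heavy then
    begin
    if s(e) ≤ TOP[e] - θ or the ends of e are in different parts
        then demote e
        else TOP[e] := max(TOP[e], s(e));
    end;
```

After each round the guard does the following, in order:

1. It refines the parts of heavy batches, and fixes arcs in light batches.
2. It makes the inspections, examining each arc at most once.
3. It splits clusters, until no member has been inspected K times.
4. It enters the new stars into their generations.

## 6. Analysis of the Data Structure

This section proves Lemma 5. We first bound the movement of a live arc, then the number of inspections, and last the number of fixed arcs.

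**Lemma 7:** An arc that is live in round j has $d_j(e)\ge-4\theta$. Property (ii) of Lemma 5 holds.

**Proof:** Suppose $d_j(e)<-4\theta$. Then the tail of e is more than $2\theta$ below the median of its cluster, or the head is more than $2\theta$ above it. Assume the first; the other case is symmetric. The tail has 2k+1 arcs of this cluster in H, and at least k+1 of them have $d_j\ge0$. Their heads are at least as low as the tail. This contradicts the choice of step.

The variation of an arc in one round is at most the sum of the deviations of its ends. After the inspections, every meter is below $\theta$. So at that moment
$$\text{a live arc has variation less than }2\theta\text{ since it was last examined,}\tag{7}$$
where the start of the game counts as an examination.

Consider a stay in a heavy batch. At its start, and after each of its rounds but the last, the latest recorded balance is within $\theta$ of TOP[e]. By (7),
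$$\mathrm{TOP}[e]-3\theta\le s(e)\le\mathrm{TOP}[e]+2\theta .$$
TOP[e] does not decrease, and the last round loses at most $4\theta$. So the balance falls by at most $9\theta$ over any interval within the stay.

In a light batch it falls by at most $5\theta$. There are at most J stays, and $9\theta J\le\sigma/2$. QED.

By Lemma 7 and (7), an arc that is still live after the inspections has
$$-\sigma/2\le s(e)<\sigma+2\theta .\tag{8}$$
This range has length less than $2\sigma$.

**Lemma 8:** An arc that is still live after the inspections has variation at most $\rho=J(h\Lambda+5)\sigma$ since the game began.

**Proof:** We bound each stay. Variation equals net change plus twice the negative variation. So by (8), a stay in a light batch contributes at most $3\sigma$.

In a heavy batch, consider the last refinement during the stay that left the two ends in one part. Up to then the variation is at most $h\Lambda\sigma$, by the triangle inequality. If there is no such refinement, count from the start of the stay.

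From the next round on, an examination would end the stay. So the remaining rounds other than the last contribute less than $2\theta$, by (7). The last contributes at most $2\sigma$, by (8). QED.

Set $K=\lceil4\lambda^2\rho/\theta\rceil+2$. This is $\tilde O(1)$.

**Lemma 9:** Only $O(N\lambda)$ members are ever created. Hence there are $\tilde O(N)$ inspections.

**Proof:** Consider a split made from x, and write $R=R_{i+1}$. We claim that R has less than 3/4 of the initial size of the old cluster.

Suppose not. Clusters only lose members, so in every round of its life the cluster had at least 3/4 of its members in R. In round j, at least half of the members y have $|d_j(x)-d_j(y)|$ at least as large as the deviation of x. At least $|R|/4$ of these lie in R. So the deviation of x is at most
$$\frac4{|R|}\sum_{y\in R}|d_j(x)-d_j(y)| .$$

Each $y\in R$ is joined to x by at most $\lambda^2$ live arcs. By Lemma 8, the deviations of x in this cluster total at most $4\lambda^2\rho$. But K inspections require a total of at least $(K-1)\theta$. This contradiction proves the claim.

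So the tree of clusters has depth at most $3\lambda$. The sets $R_i$ removed from one cluster are disjoint. Hence the initial sizes of its children total at most $1+1/\lambda$ times its own. Each depth therefore contributes O(N) members. QED.

To count fixed arcs we use a random experiment. It is applied to the completed run of the game, and is no part of the algorithm.

Choose a starting round and a width w. For each round j from then on, independently divide the real line into cells of length w, with a uniformly random offset. The round *separates* two nodes if their values $d_j$ lie in different cells. It separates the ends of e with probability $\min(1,|d_j(e)|/w)$. Three facts follow.

(a) Suppose e has variation at most w/2 up to some round. Then its ends are not separated up to that round with probability at least 1/2. They are first separated in any given one of these rounds, j, with probability at least $|d_j(e)|/(2w)$.

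(b) If e has variation v up to some round, its ends are not yet separated with probability at most $\exp(-v/w)$.

(c) At most $kN\lambda$ arcs are first separated in a round where they lie in H and have $d_j(e)<0$.

To see (c), consider the classes of nodes not yet separated. When a class breaks, each newly separated arc has an end outside the largest piece. A node is in that position at most $\lambda$ times. Each time, the rules of the game allow it at most k arcs of the kind counted.

**Lemma 10:** Light batches fix $\tilde O(Nk)$ arcs in all.

**Proof:** Run the experiment from the first round, with $w=4\rho$. An arc fixed by a light batch has variation at most $\rho+4\theta\le w/2$ up to that time, by Lemmas 7 and 8. It has negative variation at least $\theta$ in rounds where it lies in H. By (a), it is counted in (c) with probability at least $\theta/(8\rho)$. So there are at most $8\rho kN\lambda/\theta$ such arcs. QED.

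**Lemma 11:** A heavy batch $\Gamma$ demotes at most $|\Gamma|/(2(2\lambda+1))$ arcs. Hence no arc reaches generation $2\lambda$.

**Proof:** Run the experiment over the life of the batch, with $w=8\sigma$. Give each node a sequence of keys, in order of time. Each round contributes the index of the node's cell. Each cut of a ball Z contributes one random sign for all nodes of Z, and 0 for all other nodes. Let $\varphi$ rank the nodes lexicographically by these sequences.

Consider a demoted arc. Suppose first that its negative variation in the stay reaches $\theta$. Through the round in which this happens, the negative variation is at most $5\theta$. By (8) the variation is then at most $3\sigma$. By (a), the cells first separate its ends in a round with $d_j(e)<0$ with probability at least $\theta/(16\sigma)$. If a cut comes earlier, that cut makes the arc backward with probability 1/2.

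Suppose instead that its negative variation stays below $\theta$. Then it was demoted because of a cut, and its variation is again at most $3\sigma$. By (a), it is backward with probability at least 1/4.

In either case a demoted arc is backward with probability at least $\theta/(32\sigma)$.

A backward arc of $\Gamma'$ is of one of three kinds, according to the first key on which its ends differ.

- The key is a cell index. By (c), there are at most $kN\lambda\le\varepsilon|\Gamma'|$ such arcs.
- The key comes from a cut made while the arc was short. By (6), there are at most $\varepsilon|\Gamma'|$ such arcs.
- The key comes from a cut made later. By (b), this has probability at most $\exp(-\Lambda/8)\le\varepsilon$ for each arc.

So the expected fraction of backward arcs is at most $3\varepsilon$ in $\Gamma'$, and hence at most $4\varepsilon$ in $\Gamma$. The number demoted is thus at most $128\varepsilon\sigma|\Gamma|/\theta$, which is the stated bound.

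An arc lies in at most $2\lambda+1$ batches of a generation. So each generation receives at most half as many arcs as the one before. Generation 0 has fewer than $2^{2\lambda}$. QED.

**Proof of Lemma 5:** The guard keeps fixed arcs in H, so (i) holds. Property (ii) is Lemma 7.

The cluster rule fixes at most 2k arcs for each member ever created. With Lemmas 9 to 11, there are $\tilde O(Nk)$ fixed arcs. Clusters add 2k+1 arcs per member to H. There are at most J batches at a time, and each adds at most $m_0$.

The proposed step is at least $\min(1,\theta/(2U))$. If it is less than 1, then doubling it would make more than k members deviate by more than $2\theta$. So when that step is used, more than k members are inspected. Lemma 9 now gives (iii).

In each round, the medians, step, meters, light batches and parts take time $\tilde O(Nk)$. Balances are read from running sums at the nodes. An inspection takes time O(N). A split takes time O(N) for each member it removes. There are $\tilde O(N)$ stars, and each takes part in $O(\lambda)$ batches. So by Lemma 6, all batches are formed in time $\tilde O(N^2)$. This gives (iv). QED.

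## 7. Computing Samples

This section proves Lemma 6. We halve the arcs repeatedly with small discrepancy, as in the construction of ε-approximations [17]. Each halving uses a signing of small spectral norm, in the sense of [4]. The signs are chosen greedily by a trace computation, as in [20].

Let $\|A\|_p$ denote the Schatten norm of a matrix. We use the following inequality [2], valid for $p\ge2$:
$$\left(\frac{\|A+A'\|_p^p+\|A-A'\|_p^p}{2}\right)^{2/p}\le\|A\|_p^2+(p-1)\|A'\|_p^2 .\tag{9}$$

**Lemma 12:** Consider arcs on $\nu\le4N$ nodes, with maximum degree D, where no node is both a tail and a head. In time $\nu^2(D\lambda)^{O(1)}$ they can be given signs so that, for every $\varphi$, the signs of the backward arcs sum to $O(\nu\lambda^{3/2}\sqrt D)$ in magnitude.

**Proof:** Greedily partition the arcs into at most 2D matchings, with symmetric adjacency matrices $A_i$. Put $p=2\lambda$, so that $\|A_i\|_p\le2$.

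Starting from A=0, add $\pm A_i$ for each i in turn, choosing the sign that minimizes $\mathrm{tr}\,A^p$. The trace is computed by p multiplications with a sparse matrix. By (9), the final matrix has spectral norm $\|A\|\le\|A\|_p=O(\sqrt{D\lambda})$.

Replace the values of $\varphi$ by their ranks, written with $\lambda$ bits. Classify the pairs of a tail x and a head y with $\varphi(x)<\varphi(y)$ by the longest common prefix of the two ranks. Each class is a product $S\times T$, and its signs sum to at most $\|A\|(|S|+|T|)/2$ in magnitude. A node occurs in at most $\lambda$ classes. QED.

**Proof of Lemma 6:** View the m current arcs as entries of a matrix. It has a row for each of the $r'\le\min(r,N)$ distinct centers, and a column for each node.

Put $b=\lceil Dr'N/m\rceil$. Since $DN\le m\le r'N$, we have $b\le r'$ and $b\le2Dr'N/m$. Cut the matrix into blocks with at most b rows and b columns. There are at most $4r'N/b^2\le4m/(Db)$ blocks. Divide the arcs of each block into as few pieces of at most Db arcs as possible. There are at most 5m/(Db) pieces.

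Within a piece, split each row and column into as few nodes of degree at most D as possible. This gives at most 4b nodes. Apply Lemma 12 to every piece, and keep the positive arcs. The time is $mb(D\lambda)^{O(1)}=\tilde O(rN)$.

For any $\varphi$, the signs of all backward arcs sum to $O(m\lambda^{3/2}/\sqrt D)$ in magnitude. This is at most $\varepsilon m/(20\lambda)$ for a suitable $D=O(\lambda^5/\varepsilon^2)$. Some $\varphi$ makes every arc backward, so the same bound holds for the sum of all signs.

Hence between m/4 and 3m/4 arcs are kept, and the backward fraction changes by at most $\varepsilon/(5\lambda)$. Repeat until at most $m_0$ arcs remain. This takes at most $5\lambda$ halvings. QED.

## 8. Numerical Accuracy

This section shows that *solve* can use exact arithmetic on short numbers. We assume the outermost call has integer costs of magnitude $V^{O(1)}$, and $\eta\ge1/2$. Section 9 removes the restriction on magnitude.

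**Lemma 13:** Every call of *solve* has at most $Z=O(\log^2V)$ scales, where Z does not depend on B. With B=2Z, all numbers computed have $(\log V)^{O(1)}$ bits.

**Proof:** Consider a call with $|c|\le W$. Feasibility on stubs gives $Y\le W$. Suppose $Y\ge-y$ at the start of a scale, where $y\ge2W$. Consider a vertex v at the end of Advance.

- If v is free, then Y(v) fell by at most g/16 in Rebuild and g/16 in Advance.
- If v is covered by its stub, that stub is tight, so $Y(v)\ge-y-g/8$.
- If v is covered by a tight edge uv, then $Y(v)\ge c'(uv)-Y(u)\ge-2W-g/8$.

Discard subtracts at most g/4 more. So $Y\ge-y-g$ at the start of the next scale. Summing over scales, $|Y|\le10nW$ at the start of every scale.

Thus $W/\eta$ grows by a factor $O(n^2)$ from a call to its subcalls. The recursion has depth at most $\log_2V$. So $\log(nW/\eta)=O(\log^2V)$ in every call. This bounds the number of scales, and the magnitudes.

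It remains to bound the number of binary places. Suppose the data and time limit of a search are multiples of a unit u. We use a parity argument like the one in [12]. Assume that all events so far occurred at multiples of u/2, so every $2z_S$ is a multiple of u. A tight edge vw then gives $Y(v)\equiv-Y(w)\pmod u$. Hence at time t, every vertex in a tree has $Y\equiv t\pmod u$. So an edge between outer sets has slack divisible by u, and the next event is again at a multiple of u/2.

A search therefore adds at most one place. Trial searches run on copies. The auxiliary problem in outcome (A) needs only one extra place [12], and returns only a matching. So a phase adds $O(\log^2V)$ places. A call makes $\tilde O(1)$ phases and final searches.

Finally, the input of a subcall consists of original edge costs and values of Y that are initial or rounded by Discard. So extra places do not pass from one subcall into the next. Each level of recursion adds $\tilde O(1)$ places. QED.

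## 9. Efficiency

This section completes the proof of Theorem 1.

First keep the assumptions of Section 8. Apart from recursion, a call on n vertices has Z scales of $O(\log^3V)$ phases, and at most $ZF_0$ final searches. Each of these takes time $\tilde O(n^2)$.

In one scale the subcalls are on disjoint sets of at most n/B vertices. So the squares of their sizes sum to at most $n^2/B$. Over all Z scales the sum is at most $n^2/2$. The levels of recursion thus form a geometric series, and *solve* takes time $\tilde O(V^2)$.

Now let the costs be integers of magnitude at most W. If $W<10V^2$, call *solve*(c,1/2). By (5) and integrality, the matching returned is optimal. Otherwise we halve W as follows.

Let u be the largest power of two that is at most $W/(10V^2)$. Call *solve*$(\lfloor c/u\rfloor,1)$, whose costs are $O(V^2)$ in magnitude. Round its dual down to integers and multiply by u. The result z is feasible for c, and
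$$\mathrm{OPT}(c)-\mathrm{val}(z)\le Vu+u+2Vu\le4Vu .$$
Put C=5Vu, and define new costs
$$\hat c(e)=\min(\mathrm{sl}(e),C)+\sum_{S\text{ proper}:\ e\in\delta(S)}\min(z_S,C).$$

For a perfect matching M, the value $\hat c(M)$ is a constant plus
$$\sum_{e\in M}\min(\mathrm{sl}(e),C)+\sum_{S\text{ proper}}\min(z_S,C)(\mu_M(S)-1).$$
By (1), this sum equals X(M) whenever either of the two is less than C. An optimal matching has $X\le4Vu<C$. So c and $\hat c$ have the same optimal matchings.

The new costs are integers between 0 and $VC\le W/2$. They can be computed in time $\tilde O(V^2)$ using nearest common ancestors. After $O(\log W)$ such reductions we reach the first case.

For ordinary perfect matching the stubs multiply W by 2V, which the bound absorbs. This proves Theorem 1.

## 10. Conclusion

On dense graphs with polynomially bounded integer weights, a maximum weight matching can be found deterministically in nearly linear time. Two further problems inherit the bound $\tilde O(V^2\log W)$.

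- A minimum weight edge cover, for non-negative integer weights, is found by letting each stub cost as much as the cheapest edge at its vertex.
- Christofides' 3/2-approximate tour, for a metric given as an integer distance matrix, needs only a minimum spanning tree and one minimum cost perfect matching.

The result has limits. The power of $\log V$ is large, and we make no claim of practical speed. The bound is not strongly polynomial. It does not improve on [10] when $E\le V^{3/2}$. For such graphs it remains to decide whether the time can be brought close to E.
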